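# ADDITIVE REGRESSION ALONG ARBITRARY DIRECTIONS: RATES OF CONVERGENCE FOR THE COMPONENTS

Claude

*Autonomous unpublished manuscript*

Consider the regression function $f$ of $Y$ on $X\in[0,1]^J$, where the density of $X$ is bounded away from zero and infinity and $E(Y^2\mid X)$ is bounded. Stone (1985) showed that if the components of the closest additive approximation to $f$ have smoothness $p>1/2$, their $m$th derivatives are estimable at the univariate rate $n^{-2(p-m)/(2p+1)}$. Here the coordinate axes are replaced by a fixed number $V\ge2$ of directions, whose angular separation $\Delta$ may shrink with $n$. If the directions are known, $f$ need not belong to the model, and we set $K=V-1$. If they are unknown, $f$ is assumed to belong to it, and we set $K=2V-1$. Error is measured on an interior cube, up to labelling and up to polynomials of degree less than $K$, which are not identifiable in general. For $m<K$, $\Delta\le 1/(10V)$ and least favorable directions, the minimax risk for the components has exact order
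$$n^{-2(p-m)/(2p+1)}+(1+n\Delta^{2K})^{-1}.$$
For known directions the exact order is also found when $K\le m<p$. In both cases, and for every $m<p$, we determine the separation that is necessary and sufficient for the univariate rate. For fixed $\Delta$, that rate holds on the whole cube.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Additivity, projection pursuit, ridge function, minimax rate, super-resolution.

## 1. Introduction

Suppose that a response $Y$ is observed together with a vector $X$ of $J$ covariates, and that $f(x)=E(Y\mid X=x)$ is modelled as a sum of functions of one variable each. Such a model is interpreted by looking at its terms. It therefore matters how well each term can be estimated, and this can be much harder than estimating their sum, because errors in different terms may cancel.

Theorem 1 of Stone (1985) shows that no loss of rate occurs when the terms are functions of the separate coordinates. That paper also proposes a dimensionality reduction principle for more general models, and names projection pursuit as a case in which its validity is unclear.

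We extend Stone's theorem on components to that case and measure the cost of cancellation. The directions may be unknown, more numerous than the covariates, and nearly parallel. Individual terms may be arbitrarily small. Away from the boundary, near parallelism adds a second term to the univariate risk rather than multiplying it. Consequently the univariate rate survives even when the angles decrease as a power of $n$, and we find the critical power.

Section 2 reviews the models and earlier work. Section 3 states the conditions and results. The upper bounds are proved in Section 4 and the lower bounds in Section 5, with two lemmas deferred to Section 6.

## 2. Additive and ridge models

The additive model is

$$\text{Model 1}\qquad f(x)=\textstyle\sum_1^J h_j(x_j).$$

Stone (1985) treats the closest approximation to $f$ of this form, and his rates are optimal by Stone (1982). Huang (1998) developed a general theory of such projections. Horowitz, Klemelä and Mammen (2006) obtained optimal constants, van de Geer and Muro (2014) treated unequal smoothness, and Ferrere, Gamboa and Loubes (2026) studied prediction under unknown dependent designs. The closest work on the cost of cancellation is that of Wahl (2014). For a correctly specified model with given covariates, he bounds the risk for one component from above in terms of the minimal angle between the function spaces, and gives conditions under which this angle enters only through remainder terms.

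The projection pursuit model of Friedman and Stuetzle (1981) is

$$\text{Model 2}\qquad f(x)=\textstyle\sum_1^V h_v(a_v\cdot x).$$

Its terms are called *ridge functions*. For given directions it is an additive model in the variables $a_v\cdot X$. These variables have no joint density when $V>J$, however, so Stone's theorem does not apply.

One-dimensional rates for the *sum* in Model 2 are known; see Chen (1991) and, up to logarithms, Chapter 22 of Györfi et al. (2002). Uniqueness of the terms up to polynomials is classical (Diaconis and Shahshahani, 1984; Pinkus, 2015), and Yuan (2011) gave conditions for full identifiability. Fornasier, Vybíral and Daubechies (2018) and Liu (2025) give algorithms that recover ridge terms from queries. To our knowledge, the minimax risk for the terms has not been determined as a function of sample size and separation.

Two ideas are borrowed in what follows. One is the classical device of removing a ridge function by differentiating orthogonally to its direction. The other comes from super-resolution of point sources (Donoho, 1992). There, a cluster of $V$ sources amplifies noise by the power $V-1$ of the inverse separation if the locations are known (Batenkov et al., 2020), and by the power $2V-1$ if they are not (Batenkov, Goldman and Yomdin, 2021). Finite differences supply the extremal examples. In our problem each amplitude is replaced by an unknown function, observed on a bounded set under an unknown design.

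## 3. Rates of convergence of ridge components

Fix $J\ge2$ and $V\ge2$, and set $C=[0,1]^J$. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The first two conditions are equivalent to those of Stone (1985).

CONDITION 1. $X$ takes values in $C$ and has a density $g$ with $b\le g\le B$ there, where $0<b\le1\le B<\infty$.

CONDITION 2. $E(Y^2\mid X)\le\sigma^2$, where $0<\sigma<\infty$.

Write $p=k+\beta>1/2$, with $k\ge0$ an integer and $0<\beta\le1$, and fix $M>0$. Let $\mathscr H$ consist of the functions $h$ on $\mathbb R$ whose derivatives of orders $0,\dots,k$ are bounded by $M$ and which satisfy $|h^{(k)}(y)-h^{(k)}(y')|\le M|y-y'|^\beta$.

For a unit vector $a$, let $\pi_a$ be the orthogonal projection onto $a^\perp$. The sine of the angle between two directions is $\delta(a,a')=|\pi_aa'|$. It equals the operator norm of $\pi_a-\pi_{a'}$, so it obeys the triangle inequality. Let $0<\Delta\le1$. Call $\sum_1^VF_v$ an *admissible sum* if
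$$F_v(x)=h_v(a_v\cdot x),\qquad h_v\in\mathscr H,\qquad |a_v|=1,\qquad \delta(a_v,a_w)\ge\Delta\quad(v\ne w).$$

CONDITION 3. We are in one of the following two cases.

(a) *Known directions.* The vectors $a_1,\dots,a_V$ are given. Let $f^*$ be the projection of $f$ in $L^2(g)$ onto the closed linear span of the continuous ridge functions with these directions. Then $f^*=\sum F_v$ is an admissible sum with these directions. Set $K=V-1$.

(b) *Unknown directions.* The function $f^*=f=\sum F_v$ is an admissible sum. Set $K=2V-1$.

Let $\mathscr P_j$ denote the polynomials of total degree at most $j$. Let $H^m(Q)$ be the $L^2$ Sobolev space on the interior of a cube $Q$. For an integer $0\le m\le k$, set
$$|G|_{m,Q}=\inf_{q\in\mathscr P_{K-1}}\|G-q\|_{H^m(Q)},\qquad L_{m,Q}=\min_\nu\sum_{v=1}^V|\hat F_{\nu(v)}-F_v|^2_{m,Q}.$$
Here $\nu$ is the identity in case (a) and ranges over all permutations in case (b). Lemma 6(i) below, applied with $u=0$, shows that this loss does not depend on which admissible representation of $f^*$ is used. Section 5 shows that the degree $K-1$ cannot in general be lowered.

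Fix $0<\eta<1/2$ and let $\Omega=(\eta,1-\eta)^J$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ conceal positive constants depending only on $J,V,p,M,b,B,\sigma$ and $\eta$. In particular, these constants do not depend on $n$, $\Delta$ or the directions. Set $r_m=(p-m)/(2p+1)$ and
$$\Psi_K=n^{-2r_m}+(1+n\Delta^{2K})^{-\theta},\qquad \theta=\begin{cases}1,&m<K,\\[1mm] \dfrac{2(p-m)}{2(p-K)+1},&m\ge K.\end{cases}$$

THEOREM 1. *Under Conditions 1–3 there is an estimate $\hat F_1,\dots,\hat F_V$, forming an admissible sum, such that*
$$EL_{m,\Omega}\lesssim\Psi_K\qquad\text{for all } n\ge1\text{ and }0\le m\le k.$$

In the next theorem the infimum is over all estimates, and the supremum is over all distributions satisfying Conditions 1–3. In case (a), each bound is asserted for a suitable choice of the given directions.

THEOREM 2. *Suppose that $\Delta\le1/(10V)$ and $0\le m\le k$.*

(i) *In case* (a), *and in case* (b) *when $m<K$,*
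$$\inf\sup EL_{m,\Omega}\gtrsim\Psi_K.$$

(ii) *In case* (b), $\inf\sup EL_{m,\Omega}\gtrsim\Psi_{V-1}$.

(iii) *In both cases,* $\inf\sup EL_{m,C}\gtrsim(1+n\Delta^{2K})^{-1+m/(p+1)}$.

Comparing the two terms of $\Psi_K$ gives the following consequence. Part (ii) supplies the necessity in case (b) when $m\ge K$.

COROLLARY 1. *Let $\Delta=\Delta_n\le1/(10V)$ and $0\le m\le k$. In either case, the rate $EL_{m,\Omega}=O(n^{-2r_m})$ is attainable uniformly under Conditions 1–3, for all $\Delta_n$-separated directions, if and only if*
$$\liminf_n n^{\gamma}\Delta_n>0,\qquad\text{where}\quad \gamma=\frac1{2p+1}\min\Big(1,\frac{2m+1}{2K}\Big).$$

For example, let $V=2$, $p=2$ and $m=0$. The rate $n^{-4/5}$ holds down to angles of order $n^{-1/10}$ for known directions, and down to angles of order $n^{-1/30}$ for unknown ones.

Part (iii) of Theorem 2 shows that $\Omega$ cannot be replaced by $C$ in Theorem 1 when $1\le m<K$. For fixed $\Delta$, however, the boundary does not affect the rate.

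THEOREM 3. *Under Conditions 1–3, the estimate of Theorem 1 satisfies*
$$EL_{m,C}\lesssim\Delta^{-2K}n^{-2r_m},\qquad 0\le m\le k.\tag{1}$$
*Suppose further that $V\le J$ and that the matrix with columns $a_1,\dots,a_V$ has smallest singular value at least $\kappa>0$. In case* (b), *suppose also that $|F_v|_{0,C}\ge\kappa$ for every $v$. Then*
$$E\min_\nu\sum_v\inf_{c\in\mathbb R}\|\hat F_{\nu(v)}-F_v-c\|^2_{H^m(C)}=O(n^{-2r_m}),\tag{2}$$
*with a constant that depends also on $\kappa$ and $\Delta$.*

Case (a) with the coordinate directions is the setting of Stone's Theorem 1. There (2) gives his rates, uniformly and in expectation, once each $\hat F_j$ is centered at its sample mean. The centering contributes $O(1/n)$, by the chaining bound in Section 6.

Our estimate is not his least squares spline. It uses $\Delta$ and the constants in the conditions, and we make no claim about its computational cost. Two questions are left open as $\Delta\to0$: the exact rate on the whole cube, and the exact rate in case (b) when $m\ge2V-1$ and $\Delta$ is below the threshold of Corollary 1.

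## 4. Proofs of Theorems 1 and 3

We first construct an estimate of $f^*$ that is accurate at every resolution simultaneously. We then show that only its low-frequency error is strongly amplified in passing to the components.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure on $C$. Let $\mathscr F$ be the set of admissible sums restricted to $C$, with the given directions in case (a). Its covering numbers in the supremum norm satisfy
$$\log \mathscr N(\varepsilon,\mathscr F)\lesssim\varepsilon^{-1/p},\qquad0<\varepsilon\le1.\tag{3}$$
Indeed, this bound holds for $\mathscr H$ on a bounded interval (van der Vaart and Wellner, 1996, Theorem 2.7.1), and discretizing the directions adds a term of order $\log(2/\varepsilon)$.

The first lemma is proved in Section 6.

LEMMA 1. *If $\|\tau\|_2\le1$, there is an estimate of $\langle f^*,\tau\rangle$ with mean squared error $\lesssim1/n$.*

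The next argument combines medians over blocks (Nemirovsky and Yudin, 1983) with minimum distance estimation (Yatracos, 1985).

LEMMA 2. *Consider a countable family of functions $\tau$ with $\|\tau\|_2\le1$, and weights $N_\tau\ge1$ with $\sum_\tau e^{-N_\tau}\le1$. There is an estimate $\hat f\in\mathscr F$ such that*
$$E\sup_\tau\langle\hat f-f^*,\tau\rangle^2/N_\tau\lesssim1/n.$$

PROOF. Given $\tau$, let $l=\lceil N_\tau\rceil+1$. If $2l-1>n$, set $\hat\psi_\tau=0$. Its squared error as an estimate of $\langle f^*,\tau\rangle$ is $\lesssim1\lesssim N_\tau/n$.

Otherwise, apply Lemma 1 to $2l-1$ disjoint blocks of size $\lfloor n/(2l-1)\rfloor$, and let $\hat\psi_\tau$ be the median of the results. Each block estimate has mean squared error at most $c_1N_\tau/n$. The squared error of the median can exceed $yc_1N_\tau/n$ only if this happens in at least $l$ blocks. For $y\ge4e$, the probability of that event is at most
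$$(4/y)^l\le e^{-N_\tau}(4e/y)^2.$$

Set $\Gamma(h)=\sup_\tau|\langle h,\tau\rangle-\hat\psi_\tau|/N_\tau^{1/2}$. Summing over $\tau$ and integrating over $y$ gives $E\Gamma^2(f^*)\lesssim1/n$. Fix a dense sequence in $\mathscr F$, with one admissible representation for each member. Let $\hat f$ be the first member with $\Gamma(\hat f)\le\inf_{\mathscr F}\Gamma+n^{-1/2}$. The supremum in the lemma is then at most $(2\Gamma(f^*)+n^{-1/2})^2$. ∎

Fix a smooth function $\chi$, with $0\le\chi\le1$, that is compactly supported in the interior of $C$ and equals one on $[\eta/2,1-\eta/2]^J$. For a function $u$ on $C$, let $u_\xi$, $\xi\in2\pi\mathbb Z^J$, be the Fourier coefficients of $\chi u$. Define the tubes
$$\Lambda(a,s,t)=\{\xi\in2\pi\mathbb Z^J:|\xi|\le s,\ |\pi_a\xi|\le t\},\qquad s,t\in\{1,2,4,\dots\}.$$
A comparison of volumes shows that such a tube has $\lesssim st^{J-1}$ points.

LEMMA 3. *There is an estimate $\hat f\in\mathscr F$ whose error $u=\hat f-f^*$ satisfies*
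$$E\|u\|^2_{H^m(C)}\lesssim n^{-2r_m},\qquad0\le m\le k,\tag{4}$$
*and, for some random variable $Z$ with $EZ\lesssim1/n$,*
$$\sum_{\xi\in\Lambda(a,s,t)}|u_\xi|^2\le Zst^{J-1}\qquad\text{for all }a,s,t.\tag{5}$$

PROOF. We apply Lemma 2 to the union of two families, each with $\sum e^{-N_\tau}\le1/2$.

For the first family, take an $\varepsilon$-net of $\mathscr F$ with $\varepsilon=n^{-r_0}$. Use all functions $(h-h')/\|h-h'\|_2$, where $h\ne h'$ belong to the net. By (3), these can be given a common weight of order $\varepsilon^{-1/p}=n\varepsilon^2$. Choosing $h$ and $h'$ within $\varepsilon$ of $\hat f$ and $f^*$ shows that
$$\|u\|_2\le4\varepsilon+\max_\tau|\langle u,\tau\rangle|,$$
the maximum being over this family. Hence $E\|u\|_2^2\lesssim\varepsilon^2$.

Now divide $C$ into cubes of side $1/N$. On each, the Taylor polynomial of $u$ of degree $k$ approximates derivatives of order $j\le k$ to within a constant times $N^{j-p}$. Equivalence of norms on $\mathscr P_k$ and scaling give, as in Lemma 8 of Stone (1985),
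$$\|u\|_{H^m(C)}\lesssim N^m\|u\|_2+N^{m-p}.$$
Taking $N=\lceil n^{1/(2p+1)}\rceil$ proves (4).

For the second family, take for each $s$ a $(1/s)$-net of the unit sphere with $\lesssim s^{J-1}$ points. Every $\Lambda(a,s,t)$ lies in some $\Lambda=\Lambda(a',s,2t)$ with $a'$ in this net. The unit sphere of the real trigonometric polynomials with frequencies in $\Lambda$ has a $(1/2)$-net with at most $5^{|\Lambda|}$ members $\varphi$. Use the functions $\tau=\chi\varphi$, with weights $c_2st^{J-1}$. The required summability over $\varphi,a',s,t$ holds if $c_2$ is large. Since
$$\sum_{\xi\in\Lambda}|u_\xi|^2\le4\max_\varphi\langle u,\chi\varphi\rangle^2,$$
(5) follows. ∎

The estimate in Theorems 1 and 3 is this $\hat f$, with its chosen representation $\sum\hat F_v$.

The remaining lemmas are deterministic. Derivatives are taken in the sense of distributions, and $H^{-j}(Q)$ is the dual of $H_0^j(Q)$.

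LEMMA 4. *Let $Q$ be $C$ or $\Omega$, and let $1\le j\le K$. For $G\in H^m(Q)$,*
$$\inf_{q\in\mathscr P_{j-1}}\|G-q\|_{H^m(Q)}\lesssim\sum_{|\alpha|=j}\|D^\alpha G\|_{H^{m-j}(Q)}.$$

For $j=1$ this is the inequality of Nečas, which holds on bounded connected Lipschitz domains for every integer $m$, including negative ones; see Section 2 of Amrouche and Girault (1994). The general case follows by induction. Apply the case $j=1$ to each $D^\alpha G$ with $|\alpha|=j-1$, obtaining constants $c_\alpha$, and subtract $\sum c_\alpha x^\alpha/\alpha!$ from $G$.

Consider now a sum $u=\sum_{i=0}^KG_i$ on $\mathbb R^J$, where $G_i(x)=h_i(a_i\cdot x)$ and $h_i\in\mathscr H$. Call a set $S$ of indices *isolated* if, after relabelling, one of the following holds:

- $S=\{0\}$, and $\delta(a_0,a_i)\ge\Delta/4$ for all $i\ge1$;
- $S=\{0,1\}$, $\delta(a_0,a_1)<\Delta/4$, and $\delta(a_0,a_i)\ge3\Delta/4$ for all $i\ge2$.

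Write $G_S=\sum_{i\in S}G_i$ and $d_i(\xi)=|\pi_{a_i}\xi|$. The next lemma is proved in Section 6.

LEMMA 5. *Let $S$ be isolated and $|\alpha|=K$. There is a homogeneous polynomial $P_\alpha$ of degree $K$ such that $P_\alpha(a_i)=a_i^\alpha$ for $i\in S$, $P_\alpha(a_i)=0$ for $i\notin S$, and*
$$|P_\alpha(\xi)|\lesssim(|\xi|+d_0(\xi)/\Delta)^K.$$

LEMMA 6. *Let $S$ be isolated and $0\le m\le k$. Then*

(i) $|G_S|_{m,C}\lesssim\Delta^{-K}\|u\|_{H^m(C)}$;

(ii) *for every $\lambda\ge1$,*
$$|G_S|^2_{m,\Omega}\lesssim\lambda^{2(m-p)}+\|u\|^2_{H^m(C)}+\Delta^{-2K}\sum_\xi\frac{(1+|\xi|)^{2(m-K)}\,|u_\xi|^2}{(1+|\xi|/\lambda)^{2m+2}(1+d_0(\xi))^{2J}}.$$

PROOF. If $P$ is homogeneous of degree $K$, then $P(D)G_i=P(a_i)(a_i\cdot D)^KG_i$. Therefore
$$D^\alpha G_S=P_\alpha(D)u,\qquad|\alpha|=K.\tag{6}$$
The coefficients of $P_\alpha$ are $\lesssim\Delta^{-K}$, so (i) follows from Lemma 4.

For (ii), choose a smooth function $\rho$ on $\mathbb R^J$ with integral one, vanishing moments of orders $1,\dots,k$, and compact support in $\{|y|<\eta/(2K+4)\}$. Define
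$$R_iG(x)=\int G(x-\pi_{a_i}y)\rho(y)\,dy,\qquad A=\prod_{i\in S}(I-R_i),\qquad W=\prod_{i\notin S}(I-R_i).$$
These are convolution operators, so they commute with each other and with differentiation. Since $R_iG_i=G_i$, we have $AG_S=0$ and $Wu=WG_S$. Together with (6), this gives
$$D^\alpha G_S=WD^\alpha u+(I-W)(I-A)P_\alpha(D)u.\tag{7}$$

We bound the Fourier multipliers of the two operators on the right. The multiplier of $R_i$ is $\hat\rho(\pi_{a_i}\xi)$, which decays faster than any power of $d_i(\xi)$. In particular, the multiplier of $W$ is bounded. Set
$$d'=\min_{i\in S}d_i,\qquad d''=\min_{i\notin S}d_i.$$
The multipliers of $I-A$ and $I-W$ are $\lesssim(1+d')^{-K-J}$ and $\lesssim(1+d'')^{-K-J}$, respectively.

Decomposing $\xi$ along $a_i$ and $a_i^\perp$ shows that $\delta(a_i,a_j)|\xi|\le2d_i+d_j$. Directions inside and outside $S$ are at least $\Delta/4$ apart, so $\Delta|\xi|\lesssim d'+d''$. Also $d_0\le d'+\Delta|\xi|\lesssim d'+d''$. By Lemma 5, the multiplier of $(I-W)(I-A)P_\alpha(D)$ is thus bounded by a constant times
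$$\frac{\Delta^{-K}(d'+d'')^K}{(1+d'+d'')^{K+J}}\lesssim\Delta^{-K}(1+d_0)^{-J}.\tag{8}$$

Let $\rho_\lambda(y)=\lambda^J\rho(\lambda y)$. Taylor's formula gives
$$\|G_S-\rho_\lambda*G_S\|_{H^m(\Omega)}\lesssim\lambda^{m-p}.$$
By Lemma 4, it remains to bound $\rho_\lambda*D^\alpha G_S$ in $H^{m-K}(\Omega)$. Convolve (7) with $\rho_\lambda$. The resulting operators have kernels supported in $\{|y|<\eta/2\}$. On $\Omega$, we may therefore replace $u$ by the periodic extension of $\chi u$.

Restriction from the periodic Sobolev space of order $m-K$ to $H^{m-K}(\Omega)$ is bounded. By Parseval's identity, the first term of (7) then contributes $\lesssim\|u\|^2_{H^m(C)}$. By (8) and the bound $|\hat\rho(\xi/\lambda)|\lesssim(1+|\xi|/\lambda)^{-m-1}$, the second contributes at most a constant times the last term in (ii). ∎

PROOF OF THEOREM 1. In case (a), $u=\sum_v(\hat F_v-F_v)$ is a sum of $K+1$ ridge functions, each of which is isolated. Lemma 6 applies to $u/2$.

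In case (b), $u=\sum\hat F_w-\sum F_v$ is again a sum of $K+1$ ridge functions. Pair $v$ with $w$ when $\delta(a_v,\hat a_w)<\Delta/4$. Both sets of directions are $\Delta$-separated. Hence no index belongs to two pairs, every pair is isolated, and every unpaired index is isolated. Complete the pairing to a permutation arbitrarily.

In both cases the triangle inequality gives, for $Q=\Omega$ or $C$,
$$L_{m,Q}\le2\sum_S|G_S|^2_{m,Q},\tag{9}$$
where the sum is over the isolated sets just described.

In Lemma 6(ii), group the frequencies according to the least $s,t\in\{1,2,4,\dots\}$ for which $\xi\in\Lambda(a_0,s,t)$. By (5), the sum over $\xi$ is at most a constant times
$$Z\sum_{s,t}s^{2(m-K)+1}(1+s/\lambda)^{-2m-2}\,t^{-J-1}\lesssim Z\max(1,\lambda^{2(m-K)+1}).$$
It follows from (4) and (9) that
$$EL_{m,\Omega}\lesssim\lambda^{2(m-p)}+n^{-2r_m}+\frac{\max(1,\lambda^{2(m-K)+1})}{n\Delta^{2K}}.$$
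If $n\Delta^{2K}\le1$, the theorem follows from the trivial bound $L_{m,\Omega}\lesssim1$. Otherwise, let $\lambda\to\infty$ when $m<K$, and take $\lambda^{2(p-K)+1}=n\Delta^{2K}$ when $m\ge K$. ∎

PROOF OF THEOREM 3. Inequality (1) follows from (4), (9) and Lemma 6(i).

For (2), allow constants to depend on $\kappa$ and $\Delta$, and set $\varepsilon=\|u\|_{H^m(C)}$. Relabel so that $|\hat F_v-F_v|_{m,C}\lesssim\varepsilon$ for every $v$. We claim that $s_v=\delta(a_v,\hat a_v)\lesssim\varepsilon$. This is trivial if $s_v=0$, as in case (a). Otherwise, let $e=\pi_{\hat a_v}a_v/s_v$. The operator $(e\cdot D)(a_v\cdot D)^{K-1}$ annihilates $\hat F_v$ and $\mathscr P_{K-1}$, and maps $F_v$ to $s_v(a_v\cdot D)^KF_v$. Since $D^\alpha F_v=a_v^\alpha(a_v\cdot D)^KF_v$ for $|\alpha|=K$, Lemma 4 gives
$$s_v\kappa\le s_v|F_v|_{0,C}\lesssim s_v\|(a_v\cdot D)^KF_v\|_{H^{-K}(C)}\lesssim\varepsilon.$$

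If $\max s_v>\kappa/(4\sqrt V)$, then $\|\hat F_v-F_v\|_{H^m(C)}\lesssim1\lesssim\varepsilon$ for every $v$. Otherwise, choose signs so that $|\hat a_v-a_v|\le\sqrt2s_v$. Both direction matrices then have smallest singular value at least $\kappa/2$. Let $T_v$ be the product of the column $a_v$ with the $v$th row of the Moore–Penrose inverse of the true direction matrix, and define $\hat T_v$ likewise. Then
$$\nabla F_v=T_v\nabla f^*,\qquad\nabla\hat F_v=\hat T_v\nabla\hat f,\qquad\|\hat T_v\|\lesssim1,\qquad\|\hat T_v-T_v\|\lesssim\varepsilon.$$
Hence $\|\nabla(\hat F_v-F_v)\|_{H^{m-1}(C)}\lesssim\varepsilon$. Lemma 4 with $j=1$, together with (4), yields (2). ∎

## 5. Proof of Theorem 2

Take $X$ uniform and $Y=f(X)$ plus independent $N(0,\sigma^2/2)$ noise, where $f$ is an admissible sum bounded by $\sigma/2$ on $C$. Conditions 1–3 then hold. The Kullback–Leibler divergence between two such samples is $n\|f-f'\|_2^2/\sigma^2$.

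The square root of the loss is a pseudometric, so two standard bounds apply (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the loss between any two hypotheses is at least $\ell$. The minimax risk is $\gtrsim\ell$ if there are two hypotheses with bounded divergence. The same holds if there are $T+1\ge3$ hypotheses whose divergences from one of them are at most $(\log T)/10$.

Set $z_i(x)=x_1+2i\Delta x_2$ for $0\le i\le K$. These linear forms have $\Delta$-separated directions and take values in $[0,2]$ on $C$. Polynomial profiles below are multiplied by a fixed smooth cutoff that equals one on $[0,2]$. For smooth $h$ and $l\le K$, the usual bound for an $l$th difference gives
$$\Big|\sum_{i=0}^l(-1)^i\binom li h(z_i)\Big|\le(2\Delta)^l\|h^{(l)}\|_\infty\quad\text{on }C.\tag{10}$$
Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$ and orthogonal to all polynomials of degree at most $2V-2$.

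*Many hypotheses.* Let $l=0$, or let $l=V-1$ if $m\ge V-1$. Set
$$N=8\big\lceil(1+n\Delta^{2l})^{1/(2(p-l)+1)}\big\rceil.$$
For $\omega\in\{0,1\}^N$ and $0\le i\le V-1$, define
$$h_\omega(y)=cN^{-p}\sum_{j=1}^N\omega_j\,\psi\Big(N\frac{y-\eta}{1-2\eta}-j+1\Big),\qquad F_i^\omega=c_0\,i\,z_i^{2V-1}+(-1)^i\binom li h_\omega(z_i).$$
Choose $c_0$ small and then $c/c_0$ small. The sums $\sum_iF_i^\omega$ are then admissible and bounded by $\sigma/2$.

The polynomial terms serve to label the components. Their coefficients of $x_1^{2V-1}$ differ by at least $c_0$, whereas the other terms have $H^m(\Omega)$ norm $\lesssim c$. Any permutation other than the identity therefore incurs loss $\gtrsim c_0^2$, even modulo $\mathscr P_{2V-2}$.

For the identity, note that $D_1^m(F_0^\omega-F_0^{\omega'})$ is orthogonal to $\mathscr P_{2V-2}$ on $\Omega$. The loss is consequently $\gtrsim c^2N^{2(m-p)}$ whenever $\omega$ and $\omega'$ differ in at least $N/8$ places. The Varshamov–Gilbert lemma supplies at least $2^{N/8}+1$ such vectors, including zero. By (10), the divergences are
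$$\lesssim c^2n\Delta^{2l}N^{2(l-p)}\le c^2N.$$
For small $c$, the minimax risk is thus $\gtrsim N^{2(m-p)}$, in both cases (a) and (b). The choice $l=0$ gives $n^{-2r_m}$. The choice $l=V-1$ gives the second term of $\Psi_{V-1}$ when $m\ge V-1$.

*Two hypotheses.* Set
$$h(y)=c(1+n\Delta^{2K})^{-1/2}y^K,\qquad G_i=(-1)^i\binom Ki h(z_i),\qquad0\le i\le K.$$
In case (a), compare the components $(G_i)$ with the zero components. In case (b), choose a set $I$ of $V$ indices containing $0$ and $K$, and compare $(G_i)_{i\in I}$ with $(-G_i)_{i\notin I}$. In either case the regression functions differ by $\sum_iG_i$, so the divergence is bounded by (10).

The component $G_0$ is matched either with zero or with some $-G_i$ for which $\binom Ki\ge3$. The coefficients of $x_1^K$ then differ by at least $c(1+n\Delta^{2K})^{-1/2}$. By equivalence of norms on $\mathscr P_K/\mathscr P_{K-1}$, the loss is $\gtrsim(1+n\Delta^{2K})^{-1}$. This completes the proof of (i). It also completes (ii), since $\Psi_{2V-1}\ge\Psi_{V-1}$ when $m<V-1$.

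If instead $h(y)=cy^{K-1}$, the two regression functions coincide, while under every matching some components differ by a polynomial of exact degree $K-1$. This proves the assertion in Section 3 that the degree cannot be lowered.

*The boundary.* For (iii), repeat the two-hypothesis construction with
$$z_i=x_1+(1+5i\Delta)x_2,\qquad h(y)=cs^p\psi(y/s),\qquad s=\tfrac12(1+n\Delta^{2K})^{-1/(2p+2)}.$$
Since $5K\Delta\le1$, the directions are again $\Delta$-separated. On $C$, every $G_i$ vanishes unless $x_1+x_2\le s$. On that set,
$$\Big|\sum_iG_i\Big|\le(5\Delta s)^K\|h^{(K)}\|_\infty\lesssim s^p\Delta^K.$$
The divergence is therefore $\lesssim n\Delta^{2K}s^{2p+2}\le1$. Moreover,
$$\|D_1^mG_i\|_2^2=\binom Ki^2(1+5i\Delta)^{-1}\int y\,h^{(m)}(y)^2\,dy,$$
and the integral has order $s^{2(p-m)+2}$. In case (b), the factor before the integral is one for $i=0$ and at least $9/2$ for $i\notin I$. Thus in both cases the difference $G$ between $G_0$ and its match satisfies $\|G\|^2_{H^m(C)}\gtrsim s^{2(p-m)+2}$.

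Finally, $G$ vanishes where $x_1>1/2$. Equivalence of norms on polynomials gives $\|q\|_{H^m(C)}\lesssim\|G-q\|_2$ for $q\in\mathscr P_{K-1}$. Hence $|G|_{m,C}\gtrsim\|G\|_{H^m(C)}$, which proves (iii). ∎

## 6. Proofs of Lemmas 1 and 5

PROOF OF LEMMA 1. *Case* (b). We use a minimax linear estimate, as in Donoho (1994) and Hirshberg and Wager (2021). Let $w\in\mathbb R^n$ minimize the strictly convex function
$$\Phi(w)=\sup_{h\in\mathscr F}\Big(\sum_iw_ih(X_i)-\langle h,\tau\rangle\Big)^2+\sigma^2|w|^2.$$
Given the design, the mean squared error of $\sum w_iY_i$ is at most $\Phi(w)\le\Phi(w^0)$, where $w_i^0=\tau(X_i)/(ng(X_i))$. Note that $E|w^0|^2\le1/(bn)$.

At $w^0$, the expression inside the square is a centered empirical process. By symmetrization, the expected supremum of its square is at most
$$4E\sup_{h\in\mathscr F}\Big(\sum_i\epsilon_iw_i^0h(X_i)\Big)^2,$$
where the $\epsilon_i$ are independent random signs. Given the design, this process is sub-Gaussian for the metric $|w^0|\,\|h-h'\|_\infty$, and it vanishes at $h=0$. The entropy integral from (3) converges because $p>1/2$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.5) shows that the conditional second moment of the supremum is $\lesssim|w^0|^2$. Hence $E\Phi(w^0)\lesssim1/n$.

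*Case* (a). Here $Y-f^*(X)$ need not have conditional mean zero. We use stochastic approximation (Robbins and Monro, 1951) in a finite-dimensional space of ridge sums.

Fix $s$ with $1/2<s<\min(p,1)$. Let $\mathbb H$ be the space of functions $\sum h_v(a_v\cdot x)$ on $C$ with $h_v\in H^s(\mathbb R)$, carrying the quotient Hilbert norm. Multiplying the profiles of $f^*$ by a cutoff shows that $\|f^*\|_{\mathbb H}\lesssim1$.

The unit ball of $\mathbb H$ is bounded in the Hölder space of exponent $s-1/2$, uniformly in the directions. Thus $\mathbb H$ embeds compactly in $L^2(C)$. Integrating $h^2$ near a point where $|h|$ is largest also gives
$$\|h\|_\infty\lesssim\|h\|_2^\vartheta\,\|h\|_{\mathbb H}^{1-\vartheta},\qquad\vartheta=\frac{2s-1}{2s-1+J}<\frac12.\tag{11}$$

By the spectral theorem, $\mathbb H$ has a basis that is orthogonal in both $\mathbb H$ and $L^2(C)$. Let $\mathscr S$ be the span of the finitely many basis functions with $\|h\|^2_{\mathbb H}\le n\|h\|_2^2$. Let $\phi(x)$ be the vector of these functions, normalized in $L^2(C)$. By (11),
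$$\sup_x|\phi(x)|^2\le L,\qquad\text{where }1\le L\asymp n^{1-\vartheta}.$$
The matrix $\Sigma=E\phi(X)\phi(X)^{\mathsf T}$ has its eigenvalues in $[b,B]$.

Truncating the expansion of $f^*$ gives $f_0\in\mathscr S$ with $\|f_0-f^*\|_2\lesssim n^{-1/2}$ and $\|f_0\|_\infty\lesssim1$. Let $\bar f=\bar\beta\cdot\phi$ be the $L^2(g)$ projection of $f$ onto $\mathscr S$. It is also the projection of $f^*$. Therefore
$$\|\bar f-f^*\|_2\lesssim n^{-1/2},\qquad\|\bar f\|_\infty\le\|f_0\|_\infty+L^{1/2}\|\bar f-f_0\|_2\lesssim1.\tag{12}$$

Set $q=1/\vartheta$, $i_0=8qBL/b^2$ and $\gamma_i=2q/\{b(i+i_0)\}$, so that $\gamma_i\le b/(4BL)$. Starting from $\beta_0=0$, define
$$\beta_i=\beta_{i-1}+\gamma_i\phi(X_i)\{Y_i-\beta_{i-1}\cdot\phi(X_i)\}.$$
Put $e_i=\beta_i-\bar\beta$ and $\mu_i=\sup_{|z|\le1}E(z\cdot e_i)^2$. Given the earlier observations, $e_i$ has mean $(I-\gamma_i\Sigma)e_{i-1}$. Since $e_{i-1}$ is independent of $(X_i,Y_i)$, Condition 2 and (12) give
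$$E\big[\{Y_i-\beta_{i-1}\cdot\phi(X_i)\}^2\mid X_i\big]\le c_3+2L\mu_{i-1}.$$
Separating conditional mean and variance, we obtain
$$\mu_i\le(1-b\gamma_i)^2\mu_{i-1}+B\gamma_i^2(c_3+2L\mu_{i-1})\le\Big(1-\frac q{i+i_0}\Big)\mu_{i-1}+\frac{c_4}{(i+i_0)^2}.$$
Multiply by $(i+i_0)^q$, use $(1-q/y)y^q\le(y-1)^q$, and sum over $i$. Since $q>2$ and $\mu_0\lesssim1$, this yields
$$\mu_n\lesssim(i_0/n)^q+1/n\lesssim1/n.$$
The vector $\int\phi\tau$ has length at most one. By (12), $\langle\beta_n\cdot\phi,\tau\rangle$ is therefore the required estimate. ∎

PROOF OF LEMMA 5. For $i\notin S$, set
$$\ell_i(\xi)=\frac{(\pi_{a_i}a_0)\cdot\xi}{|\pi_{a_i}a_0|^2}.$$
Then $\ell_i(a_i)=0$ and $\ell_i(a_0)=1$, and the gradient of $\ell_i$ has length $1/\delta(a_0,a_i)$. Consequently
$$|\ell_i(\xi)|\le|\xi|+4d_0(\xi)/\Delta.$$
Let $\Pi=\prod_{i\notin S}\ell_i$. If $S=\{0\}$, take $P_\alpha=a_0^\alpha\Pi$.

Suppose that $S=\{0,1\}$, so that $\Pi$ has degree $K-1$. The required conditions are unchanged if $a_1$ is replaced by $-a_1$. We may thus write
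$$a_1=(1-t^2)^{1/2}a_0+te,$$
where $t=\delta(a_0,a_1)$ and $e$ is a unit vector orthogonal to $a_0$. Then $|a_1-a_0|\le\sqrt2\,t$, and so $|\ell_i(a_1)-1|\le2t/\Delta<1/2$. It follows that $|\Pi(a_1)^{-1}-1|\lesssim t/\Delta$. Define
$$P_\alpha(\xi)=\Pi(\xi)\{a_0^\alpha\,(a_0\cdot\xi)+\zeta\,(e\cdot\xi)\},\qquad\zeta=\frac1t\Big\{\frac{a_1^\alpha}{\Pi(a_1)}-a_0^\alpha(1-t^2)^{1/2}\Big\},$$
with $\zeta=0$ if $t=0$. This polynomial takes the prescribed values. Since $|\zeta|\lesssim1/\Delta$ and $|e\cdot\xi|\le d_0(\xi)$, it also satisfies the stated bound. ∎
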